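# The Gap Between Adversarial Robustness and Optimization Bias Is Exponential in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For two classes, Faghri et al. showed that a suitable optimizer, architecture or regularizer makes a linear classifier maximally robust without adversarial training. We determine how much of this guarantee survives with $K$ classes. Suppose the data lie in the unit ball of the attack norm and some linear classifier is robust at radius $\varepsilon$. For every attack norm, the best radius that margin maximization can guarantee is $\frac12(2\varepsilon)^{K-1}$, up to a factor $(1+O(\sqrt\varepsilon))^{K-1}$. First, we show that a row-wise steepest descent method attains this radius. Second, we construct datasets on which it cannot be exceeded. The constructions cover steepest descent in any norm, gradient flow on deep and convolutional linear networks, and arbitrary regularizers, convex or not. The same law governs the margin-maximizing form of adversarial training: training at radius $\tau<\varepsilon$ guarantees only about $\tau+\frac12(2(\varepsilon-\tau))^{K-1}$.

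## 1 Introduction

Adversarial training needs a perturbation size to be chosen in advance. Faghri et al. [1] showed that linear binary classifiers can avoid this choice. For them, the maximally robust classifier is the minimum norm classifier, and standard training finds minimum norm classifiers. Sign gradient descent is therefore maximally robust to $\ell_1$ attacks, and a two-layer linear convolutional network to Fourier-$\ell_\infty$ attacks. A vanishing penalty on the dual norm handles any attack norm [1, Corollaries 1–3].

The optimization side of this argument has since been extended to many classes and to methods such as spectral descent and Muon [4]. Here we ask whether the robustness side extends. It is known that standard multiclass support vector machines need not maximize the distance from the data to the decision boundary [7]. That leaves open how large the loss is, and whether another norm, architecture or regularizer removes it.

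Our main result answers both questions. Let the data lie in the unit ball of an arbitrary attack norm in dimension $d>K$, and let radius $\varepsilon\le 1/3600$ be achievable. The best radius that these methods can guarantee lies between

$$
\frac12\left(\frac{2\varepsilon}{1+2\varepsilon}\right)^{K-1}
\qquad\text{and}\qquad
\frac12\Big(2\varepsilon\,(1+30\sqrt\varepsilon)\Big)^{K-1}.
\tag{1}
$$

One explicit optimizer attains the left side. The right side bounds steepest descent in every norm (Theorem 3.2), every homogeneous linear network with a dense output layer (Theorem 3.4), and every regularizer with a fixed tie-breaking order (Theorem 4.1).

The ratio of the two sides tends to one when $K\sqrt\varepsilon\to0$, so the exponent and the leading constant are both exact. For $K=2$ the guarantee is $\varepsilon$, as in [1]. For $K=3$ it is about $2\varepsilon^2$, and each further class costs another factor of $2\varepsilon$. The hard datasets have at most $K^3$ points in any dimension, so overparametrization does not help.

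## 2 Maximal Robustness with Many Classes

### 2.1 Robust Radius and Margin

Fix an attack norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Let $K\ge2$ and $m=K-1$. A dataset is a finite set $\mathcal D=\{(x_i,y_i)\}$ with labels in $\{0,\dots,m\}$ in which every label occurs. A matrix $W\in\mathbb R^{K\times d}$ with rows $w_0,\dots,w_m$ predicts $\arg\max_k w_k^\top x$.

**Definition 2.1 (Robust Radius).** If $W$ classifies $\mathcal D$ correctly and without ties, its robust radius is

$$
r(W)=\min_{i,\;k\ne y_i}\frac{(w_{y_i}-w_k)^\top x_i}{\|w_{y_i}-w_k\|_*}.
\tag{2}
$$

A dataset is *$\varepsilon$-robust* if $\|x_i\|\le1$ for all $i$ and some $W$ has $r(W)\ge\varepsilon$.

By duality, $r(W)$ is the distance from the data to the decision boundary [11]. For $K=2$, maximizing it gives the maximally robust classifier of [1]. The function $r$ is continuous where defined and is invariant under positive scaling.

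**Definition 2.2 (Margin Constraints).** For $\tau\ge0$, a matrix $W$ is *$\tau$-feasible* if

$$
(w_{y_i}-w_k)^\top x_i-\tau\|w_{y_i}-w_k\|_*\ge1\qquad\text{for all } i \text{ and } k\ne y_i.
\tag{3}
$$

Equivalently, $(w_{y_i}-w_k)^\top(x_i+\delta)\ge1$ whenever $\|\delta\|\le\tau$. We say *feasible* when $\tau=0$. A constraint *involves* the classes $y_i$ and $k$, and is *active* if it holds with equality. A *minimum $N$-norm classifier* minimizes a matrix norm $N$ over feasible $W$.

The case $\tau>0$ is needed only for adversarial training in Section 4. For $0\le\tau<\varepsilon$, put $\bar\varepsilon=(1+30\sqrt\varepsilon)\varepsilon$ and

$$
\rho^-_\tau=\frac12\left(\frac{2(\varepsilon-\tau)}{1+2\varepsilon}\right)^{K-1},
\qquad
\rho^+_\tau=\frac12\big(2(\bar\varepsilon-\tau)\big)^{K-1}.
$$

Thus $\rho_0^-$ and $\rho_0^+$ are the two sides of (1).

**Standing assumptions.** Every statement involving $\rho^+_\tau$ assumes $d>K$ and $0<\varepsilon\le1/3600$. In this range $\rho^+_0\le\frac12(3\varepsilon)^{K-1}$. The positive results hold for all $d$ and $\varepsilon$.

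### 2.2 Linear Models: Minimum Norm Is No Longer Maximally Robust

With two classes, (2) has a single denominator, which can be normalized away. With three classes, the denominators can have different orders of magnitude.

**Example.** Consider $\ell_2$ attacks in the plane and a small $a>0$. Give $(-a,-1)$ label $0$, give $(a,-1)$ label $1$, and give $(\pm1,a)$ label $2$. The classifier with rows $(0,0),(1,0),(0,M)$ has radius tending to $a$ as $M\to\infty$.

The minimum Frobenius norm classifier is unique, so it respects the reflection symmetry of the data. Its rows also sum to zero. They therefore have the form $(-\alpha,-\beta),(\alpha,-\beta),(0,2\beta)$. The binding constraints are $2a\alpha\ge1$ and $3a\beta-\alpha\ge1$. The second is active and has $\|w_2-w_1\|_2\ge3\beta>1/(2a^2)$. The radius is therefore less than $2a^2$.

Two lemmas quantify this effect. The first shows that the scales in a robust classifier can always be compressed to a factor of $1+1/(2\varepsilon)$ per class. Write $N_{\rm row}(W)=\max_k\|w_k\|_*$.

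**Lemma 2.1 (Compressing the Scales).** *Every $\varepsilon$-robust dataset has a feasible $W$ with*

$$
N_{\rm row}(W)\le\Big(1+\frac1{2\varepsilon}\Big)^{K-1}-1 .
$$

*The same holds for infinite datasets.*

The second shows that this much growth can be forced.

**Lemma 2.2 (Forcing the Scales Apart).** *For every $0\le\tau<\varepsilon$ there are an $\varepsilon$-robust dataset with fewer than $K^3$ points and a vector $e$ with $\|e\|=1$ such that every $\tau$-feasible $W$ satisfies*

$$
(w_m-w_k)^\top e\ge1/\rho^+_\tau\qquad\text{for all }k<m.
\tag{4}
$$

Proofs are in Appendices A.1 and A.2.

Large weights alone do not make a classifier vulnerable, since the robust classifiers on this dataset also satisfy (4). Vulnerability comes from an active constraint on a pair of distant rows. By (2) and (4), a $\tau$-feasible $W$ obeys

$$
\text{some active constraint involves class } m
\quad\Longrightarrow\quad r(W)\le\tau+\rho^+_\tau .
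\tag{5}
$$

Each of our three impossibility results establishes the premise of (5) by a different argument.

## 3 Limits on the Implicit Robustness of Optimizers

We use the multiclass exponential loss

$$
\mathcal L(W)=\sum_i\sum_{k\ne y_i}\exp\big(-(w_{y_i}-w_k)^\top x_i\big).
$$

Each exponent is linear in $W$. So $\mathcal L$ is a binary exponential loss on $\mathbb R^{K\times d}$ with one example per pair $(i,k)$, and binary implicit bias theorems apply to it directly. Write $\gamma(W)=\min_{i,\,k\ne y_i}(w_{y_i}-w_k)^\top x_i$.

### 3.1 Steepest Descent in Any Norm

Steepest descent with respect to a norm $N$ moves along a minimizer of $\langle\nabla\mathcal L(W_t),V\rangle+\frac12N(V)^2$ over $V$.

**Theorem 3.1 (Gunasekar et al. [2], Theorem 5).** *On separable data, for every norm $N$ and every initialization, steepest descent on $\mathcal L$ with step sizes satisfying the bound in [2] has*

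$$
\lim_{t\to\infty}\gamma(W_t)/N(W_t)=\max_{N(W)\le1}\gamma(W).
$$

We combine this with the two lemmas to find the best guarantee over all norms.

**Theorem 3.2 (Optimal Guarantee for Steepest Descent).**

*(a) On every $\varepsilon$-robust dataset, steepest descent with respect to $N_{\rm row}$ satisfies*

$$
\liminf_{t\to\infty}r(W_t)\ge\frac1{2\big((1+\frac1{2\varepsilon})^{K-1}-1\big)}\ge\rho^-_0 .
$$

*(b) For every norm $N$ on $\mathbb R^{K\times d}$ there is an $\varepsilon$-robust dataset with at most $K^3$ points on which every minimum $N$-norm classifier has $r(W)\le\rho_0^+$. On this dataset, steepest descent with respect to $N$ has $\limsup_t r(W_t)\le\rho^+_0$ from every initialization.*

*Proof.* For (a), formula (2) gives $r(W)\ge\gamma(W)/(2N_{\rm row}(W))$ whenever $\gamma(W)>0$. Apply Theorem 3.1 and Lemma 2.1.

The first claim of (b) is proved in Appendix A.3, by placing class $m$ in the row and direction that $N$ penalizes most. By Theorem 3.1, every limit point of $W_t/N(W_t)$ is a positive multiple of a minimum $N$-norm classifier. Compactness and the continuity of $r$ give the second claim. ∎

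For $K=2$, the middle expression in (a) equals $\varepsilon$, which recovers the guarantee of [1, Corollary 1]. Against $\ell_1$ attacks, the method in (a) is sign gradient descent. Against $\ell_2$ attacks, it normalizes each row of the gradient. The same argument gives ordinary gradient descent the $\ell_2$ guarantee $\rho_0^-/\sqrt K$.

In (b), the norm may depend on $\varepsilon$, treat the classes asymmetrically, and have many minimizers. The proof uses only convergence of the normalized margin. It therefore also covers the cross-entropy methods for which Fan et al. [4] prove this convergence, including spectral descent and Muon.

### 3.2 Gradient Flow on Deep and Convolutional Linear Networks

**Definition 3.1 (Linear Network with a Dense Output Layer).** Such a network computes $W=AH(\theta)$. The output layer $A\in\mathbb R^{K\times h}$ is unconstrained, and the entries of $H(\theta)\in\mathbb R^{h\times d}$ are homogeneous polynomials in $\theta$ of a common degree.

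This includes fully-connected and convolutional linear networks of any depth, kernel size and number of channels.

**Theorem 3.3 (Lyu and Li [3], Theorem 4.4).** *Suppose gradient flow on $\mathcal L(AH(\theta))$ reaches a loss below $1$. Then every limit point of the normalized parameters is a positive multiple of a KKT point of the problem of minimizing $\frac12(\|A\|_F^2+\|\theta\|_2^2)$ subject to feasibility of $AH(\theta)$.*

These KKT points need not be globally optimal. Nevertheless, a single dataset defeats all of them, for all these architectures at once.

**Theorem 3.4 (Depth and Convolution Do Not Help).** *Take the dataset of Lemma 2.2 with $\tau=0$. For every network in Definition 3.1, every KKT point has $r(W)\le\rho^+_0$. Hence every gradient flow trajectory that reaches a loss below $1$ has $\limsup_t r(W_t)\le\rho_0^+$.*

*Proof.* Let $\lambda_{il}\ge0$ be the multipliers, which vanish on inactive constraints. Stationarity in row $k$ of $A$ reads

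$$
A_k=\sum_i\sum_{l\ne y_i}\lambda_{il}\big(\mathbf 1[y_i=k]-\mathbf 1[l=k]\big)H(\theta)x_i .
$$

Summing over $k$ gives $\sum_kA_k=0$, so $\sum_kw_k=0$. If no active constraint involves class $m$, then also $A_m=0$ and $w_m=0$. This gives $\sum_{k<m}(w_m-w_k)=0$, which contradicts (4). So (5) applies. The claim about trajectories follows from Theorem 3.3 by homogeneity, compactness and continuity. ∎

Taking the attack norm to be Fourier-$\ell_\infty$ shows that the maximal robustness of convolutional networks in [1, Corollary 2] does not extend to three classes.

### 3.3 Pairwise Classifiers

The guarantee can be restored by changing the prediction rule. Train one binary classifier for each pair of classes, using steepest descent with respect to $\|\cdot\|_*$, and predict by voting.

If $r(W)\ge\varepsilon$, then $w_j-w_k$ separates classes $j$ and $k$ with radius at least $\varepsilon$. By the binary result of [1], each trained classifier reaches that radius in the limit. Within it, the true class receives $K-1$ votes and every other class at most $K-2$. The loss in (1) thus comes from expressing all $\binom K2$ comparisons as differences of $K$ scores while imposing one margin on all of them.

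## 4 Arbitrary Regularizers and Adversarial Training

A vanishing norm penalty selects minimum norm classifiers [6, 1], so Theorem 3.2(b) already applies to it. We now drop every assumption on the penalty.

**Definition 4.1 (Regularized Margin Problem).** For any function $\Omega:\mathbb R^{K\times d}\to\mathbb R\cup\{\infty\}$ and any $\tau\ge0$, minimize $\Omega(W)$ over $\tau$-feasible $W$.

The function $\Omega$ is fixed before the data are seen, but it may depend on $\varepsilon$. Examples are quasi-norms, rank penalties, and the least parameter norm that represents $W$ in an arbitrary linear architecture. For $\tau>0$, this problem is the margin-maximizing form of adversarial training at radius $\tau$ (see [14] for the binary case).

**Theorem 4.1 (Optimal Guarantee over All Regularizers).** *Let $0\le\tau<\varepsilon$.*

*(a) For $\Omega=N_{\rm row}$, every minimizer on every $\varepsilon$-robust dataset has $r(W)\ge\tau+\rho^-_\tau$.*

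*(b) Let $\mathcal D$ be the dataset constructed for Lemma 2.2, and let $W$ be any $\tau$-feasible matrix on it. One point can be added so that the new dataset $\mathcal D^+$ is $\varepsilon$-robust, $W$ remains $\tau$-feasible, and $r(W)\le\tau+\rho^+_\tau$ on $\mathcal D^+$.*

*In particular, for any $\Omega$, each local or global minimizer on $\mathcal D$ remains one on its $\mathcal D^+$ and has radius at most $\tau+\rho^+_\tau$ there. If it is the unique minimizer on $\mathcal D$, or the first in a fixed tie-breaking order, the same is true on $\mathcal D^+$.*

*Proof.* For (a), the points $(x_i+\delta)/(1+\tau)$ with $\|\delta\|\le\tau$ form an infinite $\varepsilon'$-robust dataset, where $\varepsilon'=(\varepsilon-\tau)/(1+\tau)$. The matrix that Lemma 2.1 provides for it is $\tau$-feasible on the original data. Since

$$
1+\frac1{2\varepsilon'}\le\frac{1+2\varepsilon}{2(\varepsilon-\tau)},
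$$

every minimizer has $2N_{\rm row}(W)\le1/\rho^-_\tau$. By (2) and (3), $r(W)\ge\tau+1/(2N_{\rm row}(W))$.

The point in (b) is constructed in Appendix A.4. The last assertions hold because adding it shrinks the feasible set without removing $W$. ∎

For $K=2$, adversarial training with the matching norm reaches the maximal radius from any smaller $\tau$. For $K\ge3$, fixed $\tau/\varepsilon<1$ and $\varepsilon\to0$, the guaranteed gain over $\tau$ is $(1+o(1))\frac12(2(\varepsilon-\tau))^{K-1}$. This is a vanishing fraction of the available gain $\varepsilon-\tau$, so the perturbation size must again be tuned.

Repeating the added point does not change the constraints. The vulnerable inputs can therefore make up an arbitrarily large fraction of the training set.

## 5 Related Work

**Implicit bias and robustness.** The closest work is Faghri et al. [1]. Their theorems concern two classes, and our results do not contradict them. Multiclass margin maximization was established for gradient descent by Soudry et al. [5] and for entry-wise and Schatten norms by Fan et al. [4]. These works identify the margin that is maximized. We compare the resulting robust radius with the best possible one.

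**Geometric margins in multiclass SVMs.** Tatsumi and Tanino [7] observed that standard multiclass machines need not maximize the geometric margins, and proposed multi-objective alternatives. Hao et al. [8] propose penalties on the pairwise differences of rows to enlarge the smallest margin. Theorem 4.1 bounds what any such penalty can guarantee under the constraints (3). We are not aware of an earlier sharp bound, or of one that applies to all regularizers.

**Exponentially growing weights.** Our datasets are labeled by a decision list. That decision lists force geometrically growing weights is a classical idea in threshold complexity; see Beigel [10]. Recently, Diakonikolas et al. [9] showed that the multiclass perceptron can need super-polynomially many updates under Gaussian inputs. These results concern weight size and learning time. Ours concern the radius at convergence, on data where a robust linear classifier exists.

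**Non-linear networks.** Vardi et al. [12] and Frei et al. [13] showed that gradient flow on ReLU networks can select non-robust solutions although robust ones exist. The failure proved here occurs already for convex training of a linear model.

**Other margin constraints.** Elsayed et al. [15] normalize each score difference by the dual norm of its input gradient. Such losses target (2) directly and fall outside our impossibility results. That pairwise voting can simulate a multiclass linear classifier is standard [16].

## 6 Conclusion

The equivalence between maximal robustness and minimum norm is specific to two classes. With $K$ classes, margin maximization turns an achievable radius $\varepsilon$ into a guarantee of about $\frac12(2\varepsilon)^{K-1}$, for every attack norm. Row-wise steepest descent attains this guarantee, and changing the norm, depth or regularizer cannot improve its leading term.

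**Limitations.** The results concern worst-case training sets, linear scores without separate bias terms, and the limit of training. They do not address early stopping, data-dependent regularizers, or losses that do not maximize the margin. For an arbitrary $\Omega$ with several minimizers, Theorem 4.1 does not cover data-dependent tie-breaking; Theorems 3.2 and 3.4 have no such restriction. The constants $30$ and $3600$ are not optimized.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $z_0,\dots,z_m$ be the rows of a classifier with radius at least $\varepsilon$. They are distinct, because every label occurs.

**Clustering the rows.** Run Kruskal's algorithm on the rows in the norm $\|\cdot\|_*$. Starting from singletons, step $l=1,\dots,m$ joins two different clusters by a shortest possible edge, of length $\ell_l$. Then $0<\ell_1\le\dots\le\ell_m$. A pair of classes has *level* $p$ if it first shares a cluster after step $p$. Such a pair satisfies $\|z_j-z_k\|_*\ge\ell_p$.

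Put $S_l=\ell_1+\dots+\ell_l$. After step $l$, each cluster $C$ is spanned by a tree of total length $S(C)$, and $\sum_CS(C)=S_l$. Draw its edges as straight segments, and call the midpoint of a longest path the center of $C$. Every vertex of $C$ is within $S(C)/2$ of the center.

Let $Z^l$ be the matrix obtained by subtracting from each $z_k$ the center of its cluster after step $l$. Its rows have norm at most $S_l/2$. Differences of rows within a cluster are unchanged. Differences across clusters $C\neq C'$ have norm at most $(S(C)+S(C'))/2\le S_l/2$. Since $\|x_i\|\le1$, a constraint whose pair $\{y_i,k\}$ has level $p$ satisfies

$$
(Z^l_{y_i}-Z^l_k)^\top x_i\ge
\begin{cases}\varepsilon\ell_p,& l\ge p,\\ -S_l/2,& l<p.\end{cases}
\tag{6}
$$

**Recombining the levels.** Set $T_0=0$ and $c_0=\infty$. For $l=1,\dots,m$ define

$$
c_l=\min\Big\{c_{l-1},\ \frac{1+T_{l-1}}{\varepsilon\ell_l}\Big\},
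\qquad T_l=T_{l-1}+\frac{c_l\ell_l}2 .
$$

Put $c_{m+1}=0$ and $W=\sum_{l=1}^m(c_l-c_{l+1})Z^l$. All coefficients are nonnegative. By (6) and summation by parts, the margin of $W$ on a constraint of level $p$ is at least

$$
\mu_p=\varepsilon c_p\ell_p-\frac12\sum_{l<p}(c_l-c_p)\ell_l .
$$

If $c_p$ equals the second term in its minimum, as it does for $p=1$, then $\mu_p\ge(1+T_{p-1})-T_{p-1}=1$. Otherwise $c_p=c_{p-1}$, and $\mu_p-\mu_{p-1}=\varepsilon c_p(\ell_p-\ell_{p-1})\ge0$. By induction, $W$ is feasible.

Finally,

$$
N_{\rm row}(W)\le\frac12\sum_{l=1}^m(c_l-c_{l+1})S_l=T_m,
\qquad
1+T_l\le(1+T_{l-1})\Big(1+\frac1{2\varepsilon}\Big).
$$

Iterating the second inequality proves the lemma. Finiteness of the dataset was not used. ∎

### A.2 Proof of Lemma 2.2

Set

$$
\eta=6\sqrt\varepsilon\le\tfrac1{10},\qquad a=(1+2\eta)\varepsilon\le\tfrac{\eta^2}{30},\qquad b=a-\tau\in(0,a].
$$

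Fix a $K$-dimensional subspace $E\subset\mathbb R^d$. For functionals on $E$, $\|\cdot\|_*$ denotes the dual of the restricted norm. Fix $u\in E^*$ and $g\in E$ with $\|u\|_*=\|g\|=u(g)=1$. Any such pair works here, and Appendix A.3 makes a particular choice.

**Step 1: Coordinates.** By Auerbach's lemma, the $m$-dimensional space $\ker u$ has a basis of unit vectors $e_1,\dots,e_m$ whose coordinate functionals $\phi_j$ have norm one. Extend each $\phi_j$ to $E$ with norm one by Hahn–Banach. Replacing $(e_j,\phi_j)$ by its negative if necessary, assume $\phi_j(g)\ge0$. Put $u_j=\phi_j+\eta u$. Then

$$
u_i(e_j)=\mathbf 1[i=j],\qquad\|u_j\|_*\le1+\eta,\qquad\eta\le u_j(g)\le1+\eta .
$$

Let $P_jz=z-u_j(z)e_j$. This map sets the value of $u_j$ to zero, preserves every other $u_i$, and has norm at most $2.1$.

**Step 2: The data.** Let $\mathcal N$ be a finite symmetric subset of the unit ball of $E$ that is a $\frac12$-net of that ball. Then $\|h\|_*\le2\max_{z\in\mathcal N}|h(z)|$ for all $h\in E^*$. Define

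$$
q_j(z)=P_j\Big(\frac\eta6z-\frac13g\Big),\qquad
p_j^\pm=ae_j-\frac a\eta P_jg\pm(1-\eta)e_{j-1}.
$$

The dataset $\mathcal D_0$ consists of:

- $q_j(z)+ae_j$ with label $j$ and $q_j(z)-ae_j$ with label $0$, for $1\le j\le m$ and $z\in\mathcal N$;
- $p_j^+$ and $p_j^-$ with label $j$, for $2\le j\le m$.

Points of the first kind have norm at most $2.1(\frac1{60}+\frac13)+a<1$. Those of the second kind have norm at most $a+2.1a/\eta+1-\eta<1$.

For $i\ne j$ we have $u_i(q_j(z))\le1.1\eta/6-\eta/3\le-a$. For $i>j$ we have $u_i(p_j^\pm)=-(a/\eta)u_i(g)\le-a$. Hence every labeled point $(x,y)$ satisfies

$$
u_y(x)=a\ \text{ if }y\ge1,\qquad u_i(x)\le-a\ \text{ for all }i>y.
\tag{7}
$$

**Step 3: A robust classifier.** Suppose a finite dataset in the unit ball satisfies (7) for functionals $u_j$ on $\mathbb R^d$ of norm less than $1+2\eta$. Take $w_0=0$ and $w_j=M^ju_j$. For a point $(x,y)$ and a class $k\neq y$, put $j=\max(y,k)$. As $M\to\infty$, the corresponding ratio in (2) tends to

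$$
\frac{|u_j(x)|}{\|u_j\|_*}>\frac a{1+2\eta}=\varepsilon.
$$

Such a dataset is therefore $\varepsilon$-robust. This applies to $\mathcal D_0$ once each $u_j$ is extended to $\mathbb R^d$ with the same norm.

**Step 4: The direction of each row.** Let $W$ be $\tau$-feasible. Put $v_j=(w_j-w_0)|_E$, so that $v_0=0$, and put $s_j=v_j(e_j)$ for $j\ge1$. Perturbing the points of the first kind by $\mp\tau e_j$ gives

$$
|v_j(q_j(z))|\le bs_j-1\qquad\text{for all }z\in\mathcal N .
$$

In particular, $s_j\ge1/b$. Now use the identities

$$
q_j(z)+q_j(-z)=-\tfrac23P_jg,\qquad q_j(z)-q_j(-z)=\tfrac\eta3P_jz,\qquad v_j\circ P_j=v_j-s_ju_j.
$$

Together with the net inequality, they give

$$
|v_j(P_jg)|\le3bs_j,\qquad\|v_j-s_ju_j\|_*\le\frac{12b}\eta s_j\le\frac\eta2s_j .
\tag{8}
$$

**Step 5: Growth of the rows.** For $j\ge2$, let $\tilde p^\pm=p_j^\pm-\tau e_j$. The estimate of Step 2 also gives $\|\tilde p^\pm\|\le1$. Feasibility implies $v_j(\tilde p^+)\ge v_{j-1}(\tilde p^+)$ and $v_j(\tilde p^-)\ge0$.

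By (8),

$$
v_j(\tilde p^+)+v_j(\tilde p^-)=2bs_j-\frac{2a}\eta v_j(P_jg)\le2b\Big(1+\frac\eta{10}\Big)s_j .
$$

Also $u_{j-1}(\tilde p^+)=1-\eta-(a/\eta)u_{j-1}(g)\ge1-1.1\eta$. So (8) gives $v_{j-1}(\tilde p^+)\ge(1-1.6\eta)s_{j-1}$. Combining these inequalities,

$$
s_j\ge\frac{1-2\eta}{2b}\,s_{j-1}.
\tag{9}
$$

Thus $s_{j-1}\le2.5as_j$. By (8), $\|v_j\|_*\le1.15s_j$. Summing the geometric series, with $a\le1/3000$, yields

$$
\sum_{j<m}\|v_j\|_*\le3as_m .
\tag{10}
$$

For each $k<m$, inequalities (9), (10) and $s_1\ge1/b$ give

$$
(v_m-v_k)(e_m)\ge(1-3a)s_m\ge(1-2\eta)s_m\ge2\Big(\frac{1-2\eta}{2b}\Big)^m .
$$

Finally,

$$
\frac b{1-2\eta}\le\frac{1+2\eta}{1-2\eta}\,\varepsilon-\tau\le(1+5\eta)\varepsilon-\tau=\bar\varepsilon-\tau .
$$

This proves (4) on $\mathcal D_0$, with $e=e_m$.

**Step 6: Reducing the number of points.** Steps 4 and 5 used only the margin constraints at the finitely many points $x\pm\tau e_j$, with $x$ in $\mathcal D_0$. These define a nonempty polyhedron $\mathcal P$ in the $mK$-dimensional space of tuples $(v_1,\dots,v_m)$. By linear programming duality, any linear inequality valid on $\mathcal P$ follows from at most $mK$ of these constraints, namely those in the support of a basic optimal dual solution.

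Keep the points needed for the $m$ inequalities in (4), together with one point of each class. The result is $\varepsilon$-robust and has at most $m^2K+K<K^3$ points. ∎

### A.3 Proof of Theorem 3.2(b)

**Adapting the data to $N$.** For data in $E$, feasibility depends only on the restrictions of the rows to $E$, up to adding a common functional. Denote this equivalence class by $[W]$. Define the quotient norm

$$
\bar N([W])=\min\{N(W'):[W']=[W]\}.
$$

For $v\in E^*$, let $\nu_j(v)$ be the value of $\bar N$ on the tuple with $v$ in row $j$ and zero elsewhere. Each $\nu_j$ is a norm on $E^*$.

Choose a class $j$ and a functional $u$ with $\|u\|_*=1$ that maximize $\nu_j(u)$. Relabel the classes so that $j=m$, and rescale $N$ so that the maximum is $1$. Then $\nu_k\le\|\cdot\|_*$ for every $k$.

By Hahn–Banach, there is $g\in E$ with $u(g)=1$ and $v(g)\le\nu_m(v)$ for all $v\in E^*$. It follows that $\|g\|=1$. Construct $\mathcal D_0$ from this pair $(u,g)$, with $\tau=0$.

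**Class $m$ strictly increases the minimum norm.** Let $W$ be a minimum $N$-norm classifier on $\mathcal D_0$, and put $N^\star=N(W)$. The class $[W]$ is represented by $(0,v_1,\dots,v_m)$. By the triangle inequality, (8) and (10),

$$
N^\star\ge\nu_m(v_m)-\sum_{j<m}\nu_j(v_j)\ge v_m(g)-3as_m\ge\Big(\frac\eta2-3a\Big)s_m>3as_m .
$$

By (10), the tuple $(0,v_1,\dots,v_{m-1},0)$ has quotient norm at most $3as_m$. So some matrix $W^\circ$ with $N(W^\circ)<N^\star$ satisfies every constraint that does not involve class $m$.

**Reducing the number of points.** Separate $\mathcal P$ from the open $\bar N$-ball of radius $N^\star$. This gives a linear functional $\Lambda\le\bar N$ with $\Lambda\ge N^\star$ on $\mathcal P$. In Step 6, also keep the at most $mK$ points needed for this inequality. The resulting dataset $\mathcal D$ has at most $mK^2+K\le K^3$ points. Every matrix feasible on $\mathcal D$ satisfies (4) and has norm at least $N^\star$.

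**Every minimizer is vulnerable.** Let $W'$ be any minimum $N$-norm classifier on $\mathcal D$. Suppose no active constraint involves class $m$. Then $(1-\lambda)W'+\lambda W^\circ$ is feasible for small $\lambda>0$ and has smaller norm, a contradiction. By (5), $r(W')\le\rho_0^+$. ∎

### A.4 Proof of Theorem 4.1(b)

We use the notation of Appendix A.2, with the $u_j$ extended to $\mathbb R^d$. Since $d>K$, there is a functional $\psi$ of norm one that vanishes on $E$. Choose a unit vector $f$ with $\psi(f)=1$, and put

$$
f'=\tfrac13\big(f-u_m(f)e_m\big).
$$

Then $\|f'\|\le1$, $u_m(f')=0$ and $\psi(f')=\frac13$.

Consider the points that could receive label $m$ without making $W$ infeasible:

$$
R=\big\{x:\ (w_m-w_k)^\top x-\tau\|w_m-w_k\|_*\ge1\ \text{ for all }k<m\big\}.
$$

This set is closed and convex and does not contain $0$. Hence $\sigma f'\notin R$ for some sign $\sigma\in\{-1,1\}$. Any point $x_0$ of class $m$ in $\mathcal D$ lies in $R$. Let $x$ be the last point of $R$ on the segment from $x_0$ to $\sigma f'$, and set $\mathcal D^+=\mathcal D\cup\{(x,m)\}$.

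We have $\|x\|\le1$, and $W$ is $\tau$-feasible on $\mathcal D^+$. One of the constraints at $x$ is active, so (5) gives $r(W)\le\tau+\rho^+_\tau$.

It remains to check that $\mathcal D^+$ is $\varepsilon$-robust. Replace $u_m$ by $u_m'=u_m+3a\sigma\psi$. This changes no value on $E$, and

$$
\|u'_m\|_*\le1+\eta+3a<1+2\eta.
$$

The functional $u_m'$ equals $a$ at both ends of the segment, so $u'_m(x)=a$. Thus (7) holds on $\mathcal D^+$, and Step 3 of Appendix A.2 completes the proof. ∎
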